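\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\vol}{vol}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Subpolynomial-Size Interval Abstractions for Omega-Regular Verification of Systems with Additive Unimodal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many states an Interval-valued Markov Chain (IMC) needs in order to bound, with a prescribed precision, the probability that a continuous-state stochastic system satisfies an omega-regular property. The systems evolve on a compact rectangle in $\mathbb{R}^n$, carry $q\geq2$ labels on rectangular regions, and have additive noise with independent components and bounded unimodal densities. They include the mixed monotone systems for which Dutreix and Coogan obtained sound bounds, without a guarantee on their width. Abstractions built on a partition can require order $\eps^{-n}$ states for precision $\eps$. We construct sound IMCs, not based on a partition, with $\exp\sqrt{2\ln q\,\ln(1/\eps)}$ states up to a factor polylogarithmic in $1/\eps$. For fixed $q$, the dimension enters only this factor. The bounds have width at most $\eps T$ for every property of horizon $T$. If the noise densities are positive, they have width at most $\eps s$ for every property with an $s$-state deterministic Rabin automaton. For either guarantee, the size is optimal in the worst case up to polylogarithmic factors. For Lipschitz dynamics, the abstraction is computed in $\eps^{-n-1-o(1)}$ operations. Without positivity, we prove that each omega-regular property has its own abstraction of this size with width at most $\eps$; in general this is an existence result. In contrast, there is a system in the class on which every rectangular partition returns the interval $[0,1]$.
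\end{abstract}

\section{Introduction}

A standard way to verify a stochastic system with a continuous state space is to replace it by a finite model and to run a probabilistic model checker on the result \cite{BK}. The model may be a Markov chain accompanied by an error estimate \cite{AKLP}, or an \emph{Interval-valued Markov Chain} (IMC) whose transition intervals absorb the discretization error \cite{LAB}. In both cases its states are the cells of a partition. In dimension $n$, a precision $\eps$ per time step then calls for order $\eps^{-n}$ cells.

Dutreix and Coogan \cite{DC} extended the IMC approach to all $\omega$-regular properties. Their Theorem~1 builds an IMC from a rectangular partition when the dynamics are mixed monotone and the additive noise has independent, symmetric and unimodal components. Their Theorem~2 obtains the best bounds that an IMC provides, through reachability problems in its product with a Rabin automaton. The resulting interval contains the true probability, but neither theorem limits its width. An informal argument in \cite[Section~VI]{DC} suggests that refinement removes the uncertainty in the limit. We show below that it need not.

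The verification step has since been extended to controlled and more general uncertain models \cite{WMK,DHC,Asadi,Bahmani}, and a game-based alternative is given in \cite{MMSS}. The abstraction step has been tightened by richer uncertainty sets \cite{MHL,GL1}. Gracia and Lahijanian \cite{GL2} prove convergence of set-valued abstractions over finite horizons and show that interval abstractions obtained from reachable sets may fail to converge. Meng and Liu \cite{ML} treat $\omega$-regular properties and prove completeness relative to a perturbed system. The abstractions in these works remain partition-based. Other approaches use higher-order interpolation for smooth kernels \cite{SA}, sequences of past cells \cite{Banse}, or input words for incrementally stable systems \cite{ZTA}. Lower bounds on abstraction size for deterministic systems appear in \cite{DG}. To our knowledge, no sound abstraction with $\eps^{-o(1)}$ states was known for the class of \cite{DC}.

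In this paper, we keep IMCs as the finite model and the algorithm of \cite{DC} as the model checker, but we change what a state represents. A state is a short word of labels to be emitted, followed by a box on which the system will then be uniformly distributed. We require additive noise with independent components and bounded unimodal densities, and $q\geq2$ labels on rectangular regions of a compact domain. Mixed monotonicity and symmetry are not needed. The size that governs our results is
\begin{equation}\label{eq:size}
\N(\eps)=\exp\sqrt{2\ln q\,\ln(1/\eps)},
\end{equation}
which grows more slowly than every power of $1/\eps$.

Our first contribution is a sound IMC with $\N(\eps)$ states, up to a polylogarithmic factor, whose bounds have width at most $\eps T$ over horizon $T$. The second is a guarantee over infinite horizons. For positive noise densities, the same IMC gives width at most $\eps|S|$ for every deterministic Rabin automaton with state set $S$. For the other densities, including truncated ones, each property admits an IMC of comparable size with width at most $\eps$. We compute the latter only under an additional checkable condition. The third contribution is a worst-case lower bound, valid for all sound IMCs, that matches the guarantees $\eps T$ and $\eps|S|$, including the constant $2\ln q$ in \eqref{eq:size}. These results concern the number of states. The cost of computing the transition intervals, and of tabulating how initial points enter the IMC, still depends exponentially on $n$.

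Several ingredients are classical. Writing a transition kernel as a mixture in order to create regeneration times is the splitting method of Nummelin \cite{Num} and of Athreya and Ney \cite{AN}. Our boxes form a sparse grid \cite{BG}; a signed sparse basis was applied to transfer operators in \cite{JK}. The reduction to a finite recurrent chain resembles the use of attractors in \cite{BBBC}, and our perturbation lemma follows the hitting-probability approach of \cite{TVW}. The lower bound uses the rank obstruction for functions of finite Markov chains \cite{Gil}, on an example inspired by the Fabius function \cite{Fab}.

Section~II recalls the verification of IMCs and Section~III states the problem. Section~IV constructs the abstraction, Section~V treats $\omega$-regular properties, and Section~VI gives the lower bound. Section~VII compares the construction with partitions on two examples, and Section~VIII concludes.

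\section{Preliminaries}

A \emph{Deterministic Rabin Automaton} (DRA) is a tuple $\A=(S,\Sigma,\delta,s_0,Acc)$ with finite state set $S$, alphabet $\Sigma$, transition function $\delta$ and initial state $s_0$ \cite{BK}. We extend $\delta$ to finite words. Whether a run satisfies $Acc$ depends only on the set of states that it visits infinitely often. The $\omega$-regular properties are the sets of infinite words accepted by DRAs. A property has \emph{horizon} $T$ if it depends only on the first $T$ letters.

\begin{definition}[Interval-valued Markov Chain]
A \emph{row} over a finite set $Q$ assigns a closed subinterval of $[0,1]$ to each element of $Q$, in such a way that some probability vector has all its entries in these intervals. Such a vector is said to lie in the row. An IMC $\I$ consists of a finite set $Q$, a row for each state, and a labeling $L:Q\to\Sigma$.
\end{definition}

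An \emph{adversary} selects, after each finite path, a vector in the row of the last state. Fixing one vector per state gives an \emph{induced} Markov chain (MC). The product $\I\otimes\A$ has states $\langle\xi,s\rangle$, and it assigns the interval of $\xi\to\xi'$ to the transition $\langle\xi,s\rangle\to\langle\xi',\delta(s,L(\xi'))\rangle$.

The \emph{largest winning component} $(WC)_L$ consists of the product states from which acceptance has probability one in some induced product MC. The \emph{permanent} winning component requires this in all induced product MCs. Losing components are defined in the same way with probability zero. We use the following result.

\begin{fact}[{\cite[Theorem~2]{DC}}]\label{fact:DC}
From any state of $\I\otimes\A$, the supremum of the acceptance probability over all adversaries is the maximal probability of reaching $(WC)_L$. The infimum is one minus the maximal probability of reaching the largest losing component $(LC)_L$. Each is attained by an induced product MC.
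\end{fact}

\section{Problem Formulation}

Let $D=D_1\times\dots\times D_n$, where $D_i$ is a compact interval of length $d_i>0$. We study the system
\begin{equation}\label{eq:sys}
x[t+1]=\sat\big(\F(x[t])+w[t]\big),
\end{equation}
where $\F:D\to D$ is Borel, the disturbances $w[t]$ are independent and identically distributed, and $\sat$ is the coordinatewise projection onto $D$. A labeling $L:D\to\Sigma$ with $q=|\Sigma|\geq2$ produces the word $L(x[1])L(x[2])\ldots$, and $p^x_\Psi$ is the probability that this word satisfies $\Psi$ when $x[0]=x$.

\begin{assumption}\label{as:noise}
The components $w_i$ are independent. Each has a bounded density $f_i$ that is nondecreasing up to some point and nonincreasing from that point on.
\end{assumption}

\begin{assumption}\label{as:label}
Each $D_i$ is cut at finitely many points. Its \emph{pieces of level $0$} are the resulting open intervals and the two endpoints of $D_i$. The labeling is constant on every product of such pieces, and every letter occurs on some product.
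\end{assumption}

These assumptions cover the systems of \cite[Theorem~1]{DC}, after extending the domain to a bounding rectangle if necessary. They also cover the saturated system in the case study of \cite{DC}. The next assumption, satisfied for instance by Gaussian noise, is used only where stated.

\begin{assumption}\label{as:pos}
Each $f_i$ is positive on $[-2d_i,2d_i]$.
\end{assumption}

\begin{definition}[Sound Abstraction]
An \emph{abstraction} is an IMC together with an \emph{entry row} over $Q$ for each $x\in D$. A path from $x$ draws its first state $\xi[1]$ according to this row and generates the word $L(\xi[1])L(\xi[2])\ldots$. The abstraction is \emph{sound} if, for every $x$, some adversary gives this word the same law as the word of \eqref{eq:sys} from $x$. Its \emph{size} is $|Q|$.
\end{definition}

To verify $\Psi$ from $x$, one adjoins $x$ to the IMC as a state without incoming transitions and applies Fact~\ref{fact:DC}. For a sound abstraction, the result is an interval containing $p^x_\Psi$. We write $\Delta_\I(x,\Psi)$ for its width. A comparison of $p^x_\Psi$ with a threshold $p_{sat}$ can remain undecided only if $|p^x_\Psi-p_{sat}|\leq\Delta_\I(x,\Psi)$.

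We check soundness with the following criterion, which holds because the conditional laws in it define an adversary.

\begin{fact}\label{fact:sound}
Suppose that, for each $x$, system \eqref{eq:sys} can be realized jointly with a $Q$-valued process $\xi$ such that $L(\xi[t])=L(x[t])$ for $t\geq1$. Suppose that the law of $\xi[1]$ lies in the entry row, and that the law of $\xi[t+1]$ given $\xi[1],\dots,\xi[t]$ almost surely lies in the row of $\xi[t]$. Then the abstraction is sound.
\end{fact}

An abstraction is \emph{partition-based} if $Q$ is a Borel partition of $D$ that respects the labels and, for each $y\in D$, the one-step distribution of \eqref{eq:sys} from $y$ over the cells lies both in the row of the cell of $y$ and in the entry row of $y$. Such abstractions are sound by Fact~\ref{fact:sound}. Those of \cite{DC} are of this kind, with the entry row of $y$ equal to the row of its cell.

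\medskip
\textbf{Problem}: \emph{Find the number of states that a sound abstraction of \eqref{eq:sys} needs for a prescribed precision $\eps$.}

\medskip
We divide this problem into three parts.

\medskip
\textbf{Subproblem 1}: \emph{Construct a small sound abstraction whose width grows by at most $\eps$ per time step.}

\textbf{Subproblem 2}: \emph{Bound the width for $\omega$-regular properties, which have no finite horizon in general.}

\textbf{Subproblem 3}: \emph{Bound from below the size of every sound abstraction with these guarantees.}

\medskip
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $D$, the densities and the labeled grid of Assumption~\ref{as:label}. In particular, they may depend on $n$ and $q$. The value of $C$ may change between occurrences.

\section{IMC Abstraction by Random Boxes}

We first write each transition of \eqref{eq:sys} exactly as a mixture of uniform distributions on overlapping boxes. We then record a box only when it is large enough, and record labels in between.

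The \emph{pieces of level $k\geq1$} of $D_i$ are the open halves of its open pieces of level $k-1$. A \emph{box} is a product $R=J_1\times\dots\times J_n$ of pieces. Its level $\lev R$ is the \emph{sum} of their levels. Let $U_R$ be the uniform distribution on $R$, with a point mass in each coordinate where $J_i$ is an endpoint. Every box has a label $L(R)$.

For $z\in D_i$ and an open piece $J$ of length $|J|$, let $J^\pm=J\pm|J|$ be its two adjacent translates and set
\[
\beta_J(z)=\min\big\{\Pr(z+w_i\in J^-),\,\Pr(z+w_i\in J^+)\big\}.
\]
If $J$ has level $0$, let $\alpha_J=\beta_J/2$. If $J$ has level $k\geq1$, parent $J'$ and level-$0$ ancestor $J^0$, let
\begin{equation}\label{eq:alpha}
\alpha_J=\beta_J-\tfrac12\beta_{J'}+2^{-2k-1}\beta_{J^0}.
\end{equation}
If $J$ is an endpoint, let $\alpha_J(z)$ be the probability that $z+w_i$ is projected onto it. Finally, let $\alpha_R(z)=\prod_i\alpha_{J_i}(z_i)$ for $z\in D$. All these weights are explicit in the distribution functions of the $w_i$.

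\begin{lemma}\label{lem:boxes}
Under Assumptions~\ref{as:noise} and~\ref{as:label}, there is a constant $C_1$ such that the following statements hold for all $z\in D$ and $\ell\geq0$.
\begin{enumerate}
\item The weights are nonnegative, and $\sat(z+w)$ has law $\sum_R\alpha_R(z)U_R$.
\item At most $C_1(\ell+1)^{n-1}2^\ell$ boxes have level at most $\ell$, and
\[
\sum_{\lev R>\ell}\alpha_R(z)\leq\rho(\ell):=C_1(\ell+1)^{n-1}2^{-\ell}.
\]
\item Under Assumption~\ref{as:pos}, $\alpha_R(z)\geq c\,4^{-\lev R}$ for all $R$, with a constant $c\in(0,1]$.
\end{enumerate}
\end{lemma}

Proofs not given in the text appear in the appendices. By Lemma~\ref{lem:boxes}, we may realize \eqref{eq:sys} by drawing a box $B[t+1]=R$ with probability $\alpha_R(\F(x[t]))$ and then drawing $x[t+1]$ from $U_R$. Given $B[1],\dots,B[t]$, the state $x[t]$ is uniform on $B[t]$. Thus $B$ is a countable Markov chain that generates the same word as the system. It remains to represent it with few states.

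Set $c=1$ if Assumption~\ref{as:pos} is not in force. Fix $\ell_*$ such that $\rho:=\rho(\ell_*)$ satisfies $q\rho\leq c/4$. Boxes of level at most $\ell_*$ are called \emph{base boxes}. For an integer $m\geq2$, define
\[
\ell_k=\ell_*+\big\lceil\max\{m-k,0\}\log_2q\big\rceil,\qquad
\eta=\prod_{k=1}^m\rho(\ell_k).
\]
The \emph{reset times} are $t_0=0$ and
\[
t_{j+1}=\min\{t>t_j:\ \lev B[t]\leq\ell_{t-t_j}\}.
\]
The times $t_j+1,\dots,t_{j+1}$ form a \emph{block}, which is \emph{short} if its length is at most $m$ and \emph{long} otherwise. Given the past up to $t_j$, the next block is long with probability at most $\eta$. The thresholds decrease so as to balance two counts: each extra step multiplies the number of label words by $q$ and divides the number of admissible final boxes by about $q$.

For $y\in D$, let $p_y(u,R)$ be the probability, from $x[0]=y$, that the first block has length $|u|+1$, that its first $|u|$ labels spell $u$, and that its last box is $R$. For a box $y$, let $p_y(u,R)$ be the average of this quantity under $U_y$.

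\begin{definition}[Box Abstraction]\label{def:box}
The IMC $\I_m$ has two kinds of states.
\begin{itemize}
\item Pairs $(u,R)$ with $u\in\Sigma^{k-1}$, $1\leq k\leq m$ and $\lev R\leq\ell_k$. The label is the first letter of $uL(R)$. If $u$ is empty, we call the pair a \emph{box state} and write it as $R$.
\item \emph{Waiting states} $[a,k]$ with $a\in\Sigma$ and $1\leq k\leq m$. The label is $a$.
\end{itemize}
Let $N$ be the number of states. We take $m$ large enough that $\eta\leq1/8$. The rows are as follows, with $[0,0]$ for all unlisted transitions.
\begin{enumerate}
\item $(au,R)$ moves to $(u,R)$ with probability one.
\item If $y$ is a box state or an initial point, the transition to $(u,R)$ has any interval of length at most $\eta/N$ that contains $p_y(u,R)$. The transition to each $[a,1]$ has the interval $[0,\eta]$.
\item For $k<m$, the transition from $[a,k]$ to each $[a',k+1]$ has the interval $[0,1]$. From $[a,m]$, the interval is $[0,\rho]$ to each $[a',m]$ and $[0,1]$ to each base box.
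\end{enumerate}
\end{definition}

Lemma~\ref{lem:boxes} and the definition of $\ell_k$ give
\begin{equation}\label{eq:Neta}
N\leq Cm^nq^m,\qquad \ln\eta=-\tfrac12m^2\ln q+O(m\ln m).
\end{equation}
Given $\eps$, let $m\geq2$ be the least integer for which
\begin{equation}\label{eq:m}
m^m\eta\leq\eps,
\end{equation}
and write $\I_\eps$ for $\I_m$. The following theorem solves Subproblem~1.

\begin{theorem}\label{thm:abs}
Under Assumptions~\ref{as:noise} and~\ref{as:label}, for all sufficiently small $\eps$, $\I_\eps$ is a sound abstraction of \eqref{eq:sys} with at most $\N(\eps)\ln^C(1/\eps)$ states. For every $x\in D$, every $T\geq1$ and every property $\Psi$ of horizon $T$,
\begin{equation}\label{eq:finite}
\Delta_{\I_\eps}(x,\Psi)\leq\eps T.
\end{equation}
\end{theorem}

No regularity of $\F$ is needed for Theorem~\ref{thm:abs}. It is needed to compute the intervals.

\begin{proposition}\label{prop:comp}
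Suppose in addition that $\F$ is Lipschitz, and that bounds on its Lipschitz constant and on the densities are known. The rows of $\I_\eps$, and a table from which the entry row of any $x$ is read after evaluating $\F(x)$, can be computed with $\eps^{-n-1-o(1)}$ arithmetic operations and evaluations of $\F$ and of the distribution functions of the $w_i$.
\end{proposition}

This cost is paid once for all properties. For comparison, a partition with $\eps^{-n}$ cells has $\eps^{-2n}$ nonzero transition bounds under Gaussian noise.

\section{Verification Against Omega-Regular Properties}

We now address Subproblem~2. Inequality \eqref{eq:finite} does not settle it, because an infinite path may contain infinitely many long blocks, and in each of them the adversary chooses the labels.

\subsection{Positive Noise Densities}

Under Assumption~\ref{as:pos}, whatever the adversary produces in a long block also arises from short blocks, and with a far larger probability. This leads to our main result. It involves neither a horizon nor the time needed to decide the property, which can be exponential in $|S|$.

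\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:pos}, there is $\eps_0>0$ such that the following holds for all $\eps\leq\eps_0$. For every DRA $\A$ with state set $S$ and property $\Psi$, and every $x\in D$, the bounds given by Fact~\ref{fact:DC} for $\I_\eps\otimes\A$ enclose $p^x_\Psi$ and satisfy
\begin{equation}\label{eq:uniform}
\Delta_{\I_\eps}(x,\Psi)\leq\eps|S|.
\end{equation}
The abstraction $\I_\eps$ does not depend on $\A$ and has at most $\N(\eps)\ln^C(1/\eps)$ states.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:abs} and Fact~\ref{fact:DC}, it suffices to compare two induced product MCs $\mathcal{M}^0$ and $\mathcal{M}^1$. Let $c'=c/2$. By \eqref{eq:Neta}, $\eta\leq c'4^{-\ell_1}$ for large $m$. When $u$ is empty, $p_y(u,R)$ is an average of values of $\alpha_R$. Lemma~\ref{lem:boxes} therefore shows that the lower bound from any box state to any box state $R$ is at least $c'4^{-\lev R}$.

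Let $Y$ be the set of product states $\langle R,s\rangle$ with $R$ a box state. Both chains return to $Y$ almost surely, by Lemma~\ref{lem:recur} of Appendix~B. Call $e=(u,R')$ a \emph{move}, where $u$ is any finite word and $R'$ is a box state. It leads from $y=\langle R,s\rangle$ to $y\cdot e=\langle R',\delta(s,uL(R'))\rangle$. Let $\pi^i_y(e)$ be the probability in $\mathcal{M}^i$ that the next box state after $y$ is $R'$ and that the labels in between spell $u$.

One can also travel from $y$ to $y\cdot e$ through level-$0$ boxes whose labels spell $u$. Whichever of the two distributions is used at each state, this path has probability at least
\[
r(e)=(c')^{|u|+1}4^{-\lev R'}.
\]
At most $N$ moves with $|u|<m$ can occur. Each has $\lev R'\leq\ell_1$ and $|\pi^0_y(e)-\pi^1_y(e)|\leq\eta/N$. The moves with $|u|=m+j$ pass through the waiting states and end in a base box. In each chain their total probability is at most $q\eta(q\rho)^j$. Since $q\rho\leq c'/2$ and $\ell_1=O(m)$,
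\begin{align*}
\sum_e\frac{|\pi^0_y(e)-\pi^1_y(e)|}{r(e)}
&\leq\frac{\eta\,4^{\ell_1}}{(c')^m}+\frac{2q\eta\,4^{\ell_*}}{(c')^{m+1}}\sum_{j\geq0}2^{-j}\\
&=:\theta\leq\eta\,e^{O(m)}.
\end{align*}
The same estimate holds for the first move from $x$.

Let $Y_\infty$ consist of the states of $Y$ whose automaton state lies in a bottom strongly connected component of the graph of $\A$. The paths above show that $Y_\infty$ is reachable from all of $Y$. They also show that, once such a component is entered, all its states are almost surely visited infinitely often. The component therefore decides acceptance. Let $Y_A\subseteq Y_\infty$ correspond to the accepting components.

By Lemma~\ref{lem:perturb} of Appendix~B, the probabilities of reaching $Y_A$ from a state of $Y$ differ by at most $|Y|\theta$ between the two chains. The first move adds at most $\theta$. Hence the width is at most $(N|S|+1)\theta\leq|S|\eta\,e^{O(m)}$. By \eqref{eq:m}, this is at most $\eps|S|$ once $m$ exceeds a constant that does not depend on $\A$.
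\end{proof}

\subsection{General Noise Densities}

With bounded noise, some words are impossible, and an adversary that emits one may change the outcome. We prevent this by adding qualitative information to the states.

Let $s[t]$ be the state of $\A$ after it reads $L(x[1])\ldots L(x[t])$. Observed at the times when $B[t]$ is a base box, the pair $(B[t],s[t])$ is a finite Markov chain, which we call the \emph{skeleton}. It does not depend on $\eps$. For each Bottom Strongly Connected Component (BSCC) $K$ of the skeleton, let $S_K$ be the set of automaton states that $(B,s)$ visits with positive probability when started in $K$.

We form $\I^\A_\eps$ from $\I_\eps\otimes\A$ in three steps.
\begin{enumerate}
\item Add a \emph{mode} to each state. The mode is initially $\bot$. It becomes $K$, and stays so, upon the first entry into a pair $\langle R,s\rangle$ of a BSCC $K$.
\item Delete each state $\langle\xi,s,K\rangle$ with $s\notin S_K$, and each one for which $\xi$ is a base box and $\langle\xi,s\rangle\notin K$.
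\item Repeatedly delete any state whose row contains no probability vector supported on the remaining states.
\end{enumerate}
All rows are then restricted to the remaining states, which keep the label of $\xi$.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:noise} and~\ref{as:label} hold, and let $\A$ be a DRA with state set $S$ and property $\Psi$. For all $\eps$ below a threshold that depends on the system and on $\A$, $\I^\A_\eps$ is a sound abstraction with at most $|S|^2\N(\eps)\ln^C(1/\eps)$ states, and
\[
\Delta_{\I^\A_\eps}(x,\Psi)\leq\eps\quad\text{for all }x\in D.
\]
It also satisfies the bound \eqref{eq:finite} for all properties of finite horizon.
\end{theorem}

The sets $K$ and $S_K$ are finite data that serve for every $\eps$, but finding them requires deciding whether certain probabilities vanish. We give no algorithm for this, so Theorem~\ref{thm:general} is an existence result in general. For $\Psi$ alone, these data can be replaced by the permanent components of a single partition whenever that partition resolves the qualitative behavior.

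\begin{corollary}\label{cor:effective}
Let the hypotheses of Proposition~\ref{prop:comp} hold, and let $\I'$ be an abstraction based on a rectangular partition. Suppose that the permanent components of $\I'\otimes\A$ are reached with probability one from every state under every adversary. Then, for small $\eps$, a sound abstraction with width at most $\eps$ for $\Psi$ and with at most $|S|\N(\eps)\ln^C(1/\eps)$ states can be computed in $\eps^{-n-1-o(1)}$ operations. Here the constants also depend on $\I'$ and $\A$.
\end{corollary}

\section{A Lower Bound on the Size}

We turn to Subproblem~3. Let $\Sigma=\{0,\dots,q-1\}$ and $I_a=(a/q,(a+1)/q)$. Let $Z:[0,1]\to[0,1]$ be the continuous map with $Z(0)=0$ that sends each $I_a$ affinely onto $(0,1)$. On $D=[-1,2]$, set
\begin{equation}\label{eq:hard}
\F(y)=\begin{cases}0,&y\leq1,\\ Z(y-1),&y>1.\end{cases}
\end{equation}
The label is $a$ on $1+I_a$ and $0$ elsewhere. The noise density is
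\begin{equation}\label{eq:dens}
f(t)=\gamma_1(2-t^2)\mathbf{1}_{|t|\leq1}+\gamma_2\mathbf{1}_{|t|\leq6},
\end{equation}
where $\gamma_1>0$ and $\gamma_2\geq0$ give total mass one.

For $\gamma_2>0$, Assumptions~\ref{as:noise}--\ref{as:pos} hold. For $\gamma_2=0$, all hypotheses of \cite[Theorem~1]{DC} hold. Indeed, every Lipschitz map on $D$ is mixed monotone, with decomposition function $g(x,y)=\sat\big(\F(x)+\lambda\sum_j(x_j-y_j)(1,\dots,1)\big)$ for large $\lambda$.

\begin{theorem}\label{thm:lower}
Let $\I$ be any sound abstraction of \eqref{eq:hard}--\eqref{eq:dens} with $N$ states, and let $m=\lfloor\log_qN\rfloor+2$. Let $\Psi_u$ be the property that the word begins with $u$. Then
\[
\max_{u\in\Sigma^m}\sup_{x\in D}\Delta_\I(x,\Psi_u)\geq e^{-\frac12m^2\ln q-Cm\ln m}.
\]
Consequently, for small $\eps$, if $\I$ satisfies the bound \eqref{eq:finite} for all properties of finite horizon, or the bound \eqref{eq:uniform} for all DRAs, then
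\[
N\geq\N(\eps)/\ln^C(1/\eps).
\]
\end{theorem}

The theorem places no restriction on the meaning of the states or on the entry rows. It extends to every dimension by appending coordinates that affect neither the labels nor the first coordinate. The sizes in Theorems~\ref{thm:abs} and~\ref{thm:main} are therefore optimal in the worst case, up to polylogarithmic factors. We claim no lower bound for a single fixed property.

\section{Case Study}

We show analytically, on two examples, that refining a partition cannot achieve the preceding guarantees. The first example concerns the rate.

\begin{proposition}\label{prop:rate}
Let $D=[-1,1]^n$ and $\F(x)=x$, let $w$ be standard Gaussian, and label each point by the signs of its coordinates. Let $\Psi_i$ be the property $x_i[2]>0$. Every partition-based abstraction $\I$ with $N$ cells satisfies $\max_i\Delta_\I(0,\Psi_i)\geq c_nN^{-1/n}$, where $c_n>0$ depends only on $n$.
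\end{proposition}

Each $\Psi_i$ has horizon $2$ and a DRA with four states. A partition thus needs order $\eps^{-n}$ cells for either \eqref{eq:finite} or \eqref{eq:uniform}, even with exact entry rows and cells of arbitrary shape. Theorem~\ref{thm:main} needs $\eps^{-o(1)}$ states for the same system. The proof of Proposition~\ref{prop:rate} uses only that each row contains the one-step distributions from its cell. It therefore also applies to uncertainty sets other than intervals that meet this soundness requirement, as in \cite{GL2}.

The second example concerns convergence. Let $D=[-4,4]^2$, and let $w_1$ and $w_2$ have density \eqref{eq:dens} with $\gamma_2=0$. Set
\begin{align*}
\psi(x)&=\min\{2,\max\{0,x_1+x_2-2\}\},\\
\F(x)&=\big(\psi(x)+x_1/4,\ \psi(x)-x_1/4\big).
\end{align*}
The state never needs to be saturated, and the hypotheses of \cite[Theorem~1]{DC} hold. Let $\Psi$ be the property of eventually reaching $G=(3/2,4]^2$.

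\begin{proposition}\label{prop:fail}
If $x_1+x_2\leq2$, then $p^x_\Psi=0$. Nevertheless, every abstraction based on a rectangular partition returns the interval $[0,1]$ at every such $x$.
\end{proposition}

For any threshold $p_{sat}\in(0,1)$, at least $23/32$ of the domain therefore remains undecided under all rectangular refinements. This is a counterexample to the limit claim in \cite[Section~VI]{DC}. By Theorem~\ref{thm:general}, the same system and property admit sound IMCs of width at most $\eps$ with $\eps^{-o(1)}$ states.

\section{Conclusion}

For additive noise with independent components and bounded unimodal densities, and for rectangular labelings, we determined up to polylogarithmic factors the worst-case size of a sound IMC with precision $\eps$ per step. For positive densities, the same size is necessary in the worst case, and sufficient, for width $\eps|S|$ on all Rabin automata. For general densities, each $\omega$-regular property admits convergent abstractions of comparable size. The results are asymptotic, and the constants in our proofs grow rapidly with $n$. Their numerical evaluation and their extension to controlled systems are left for future work.

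\appendices
\section{Proofs of Section IV}

\subsection{Proof of Lemma \ref{lem:boxes}}
Fix a coordinate $i$ and $z\in D_i$. Let $\varphi(y)=f_i(y-z)$ and $M=\sup f_i$. By unimodality, at a point between two intervals, $\varphi$ is at least the smaller of its means over these intervals. Hence $b_J:=\beta_J(z)/|J|$ satisfies $b_J\leq\varphi$ on $J$.

We claim that $b_J\geq b_{J'}$ when $J$ is a half of $J'$. By reflection, we may take $J'=(a,a+2h)$ and $J=(a,a+h)$. Since $J^+\subset J'$, the mean over $J^+$ is at least $b_{J'}$. Let $X_1$, $X_2$ and $X_3$ be the means over $(a-2h,a-h)$, $J^-=(a-h,a)$ and $(a+2h,a+4h)$. Then $b_{J'}=\min\{(X_1+X_2)/2,X_3\}$. Unimodality gives $X_2\geq X_1$ or $X_2\geq X_3$, and in both cases $X_2\geq b_{J'}$. This proves the claim.

Let $\varphi_k$ equal $b_J$ on each open piece $J$ of level $k$. Then $\varphi_0\leq\varphi_1\leq\dots\leq\varphi$ almost everywhere on $D_i$. For $|J|=h$,
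\[
\int_J(\varphi-\varphi_k)\leq\sum_{\pm}\int_J|\varphi(y)-\varphi(y\pm h)|\,dy.
\]
The superlevel sets of $\varphi$ are intervals, so
\begin{equation}\label{eq:shift}
\int_{\mathbb{R}}|\varphi(y)-\varphi(y+h)|\,dy\leq2M|h|.
\end{equation}
Summing first within each level-$0$ interval $J^0$, where $h=2^{-k}|J^0|$, and then over these intervals, gives $\int_{D_i}(\varphi-\varphi_k)\leq4Md_i2^{-k}$. Therefore, almost everywhere on $D_i$,
\[
\varphi=\tfrac12\varphi_0+\sum_{k\geq1}\big(\varphi_k-\varphi_{k-1}+2^{-k-1}\varphi_0\big).
\]
The $k$th term is nonnegative and constant on each piece $J$ of level $k$, and its mass on $J$ is \eqref{eq:alpha}. Adding the endpoint masses and taking products proves statement~1.

The pieces of level $k$ have total weight at most $(8Md_i+1)2^{-k}$, and there are $O(2^k)$ of them. At most $(j+1)^{n-1}$ vectors of levels have sum $j$. Summing over $j\leq\ell$ and over $j>\ell$ proves statement~2.

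Under Assumption~\ref{as:pos}, unimodality bounds $f_i$ away from zero on $[-2d_i,2d_i]$. Thus $\beta_{J^0}$ and the endpoint weights are bounded below by a positive constant on $D_i$. Statement~3 follows from \eqref{eq:alpha}, since $\beta_J\geq\beta_{J'}/2$. \qed

\subsection{Proof of Theorem \ref{thm:abs}}
The \emph{weight} of a finite path is the product of the lower bounds of its transitions. Every adversary gives the path at least this probability.

\begin{lemma}\label{lem:weight}
In an abstraction, let $\mathcal{D}$ be a prefix-free set of nonempty finite paths from $x$. Suppose that, after each path in $\mathcal{D}$, either $\Psi$ holds almost surely under all adversaries or it fails almost surely under all adversaries. Suppose also that every path of positive weight with no prefix in $\mathcal{D}$ ends at a row whose lower bounds sum to at least $1-2\eta$. Fix any adversary, and let $\tau$ be the time at which a path in $\mathcal{D}$ is completed. Then $\Delta(x,\Psi)\leq2\eta\,\mathbb{E}\tau$.
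\end{lemma}
\begin{proof}
Assume $\mathbb{E}\tau<\infty$. Let $a_t$ be the total weight of the paths of length $t$ with no prefix in $\mathcal{D}$, and $b_t$ that of the paths of length $t$ in $\mathcal{D}$. Then $a_0=1$, $a_t\leq\Pr(\tau>t)$, and $a_{t+1}+b_{t+1}\geq(1-2\eta)a_t$. Summation gives $\sum_tb_t\geq1-2\eta\,\mathbb{E}\tau$. The lower bound for $\Psi$ is at least the weight of the accepting paths in $\mathcal{D}$, and the upper bound is at most one minus the weight of the others.
\end{proof}

We now prove the theorem. By \eqref{eq:Neta} and the minimality of $m$ in \eqref{eq:m}, $\ln(1/\eps)=\frac12m^2\ln q+O(m\ln m)$. Hence
\[
m=\sqrt{2\ln(1/\eps)/\ln q}+O(\ln\ln(1/\eps)).
\]
This gives the stated size, and also $\eta=\eps^{1+o(1)}$.

For soundness, define $\xi[t]$ for $t_j<t\leq t_{j+1}$ as follows. If the block is short or $t=t_{j+1}$, let
\[
\xi[t]=\big(L(B[t])\ldots L(B[t_{j+1}-1]),\ B[t_{j+1}]\big).
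\]
Otherwise, let $\xi[t]=[L(B[t]),\min\{t-t_j,m\}]$. The labels agree with those of the system. We check the conditional laws in Fact~\ref{fact:sound}.

From $(au,R)$, and from $[a,k]$ with $k<m$, the rows only restrict the set of successors, and $\xi$ obeys this restriction. A history of $\xi$ that ends at time $t$ in a box state or in some $[a,m]$ is an event determined by $B[1],\dots,B[t]$. Conditionally on it, $B$ therefore continues as a Markov chain. After a box state $y$, the next state is $(u,R)$ with probability $p_y(u,R)$, and it is a waiting state with probability at most $\eta$. The same holds at time $0$. After $[a,m]$, the next box fails to be a base box with probability at most $\rho$. Thus $\I_\eps$ is sound.

Paths of positive weight avoid the waiting states. In every other row, the lower bounds sum to at least $1-\eta-N(\eta/N)=1-2\eta$. Lemma~\ref{lem:weight}, with $\mathcal{D}$ the set of paths of length $T$, gives width at most $2\eta T\leq\eps T$. \qed

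\subsection{Proof of Proposition \ref{prop:comp}}
Here constants may depend on the Lipschitz constant of $\F$. Let $\mu(z)$ be the law of $\sat(z+w)$, and define the subprobability measure
\[
\mu_\ell(z)=\mu(z)-\sum_{\lev R\leq\ell}\alpha_R(z)U_R.
\]
For a state $(u,R)$ with $u=u_1\ldots u_{k-1}$, set $H_k=\alpha_R$ and, for $j<k$,
\begin{equation}\label{eq:rec}
H_j(z)=\int\mathbf{1}_{L(y)=u_j}H_{j+1}(\F(y))\,\mu_{\ell_j}(z)(dy).
\end{equation}
Then $p_y(u,R)=H_1(\F(y))$. The densities are bounded, so the functions $\alpha_R$ are uniformly Lipschitz. By \eqref{eq:shift}, $\mu$ is Lipschitz in total variation. Hence every $H_j$ takes values in $[0,1]$ and is $O(N)$-Lipschitz.

Take $h=2^{-r}$ with $r\geq\ell_1$. Consider the $O(h^{-n})$ cells that are products of level-$r$ pieces and endpoints, and a product lattice in $D$ of spacing $h$. On each cell, replace $\F$ by a lattice point at distance $O(h)$ from its values. For an initial point $x$, round $\F(x)$ to the lattice. By induction in \eqref{eq:rec}, each $p_y(u,R)$ changes by $O(mNh)$. A suitable $h$ of order $\eta/(mN^2)=\eps^{1+o(1)}$ therefore yields enclosures of length at most $\eta/N$.

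After the replacement, the integrand in \eqref{eq:rec} is constant on cells. Since $\mu(z)$ is a product measure, its integrals at all lattice points are obtained one coordinate at a time in $O(h^{-n-1})$ operations. The subtracted terms cost $O(Nh^{-n})$. There are at most $mN$ such steps, and the final averages over boxes cost $O(N^2h^{-n})$. As $mN=\eps^{-o(1)}$, the claim follows. \qed

\section{Lemmas and Proofs of Section V}

\begin{lemma}\label{lem:recur}
Under every adversary of $\I_m$, base boxes are almost surely visited infinitely often.
\end{lemma}
\begin{proof}
From any state, a box state or a state $[a,m]$ is reached within $m$ steps. The next state is then a base box with probability at least $1-\rho-\eta$ in the first case and $1-q\rho$ in the second. Both numbers are at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $Y_A\subseteq Y_\infty\subseteq Y$ be finite sets. At each $y\in Y$, let $\pi^0_y$ and $\pi^1_y$ be distributions on countably many moves $e$, with targets $y\cdot e\in Y$. Call a chain \emph{hybrid} if it uses one of these two distributions at each state. Suppose that in every hybrid chain the sets $Y_A$ and $Y_\infty\setminus Y_A$ are closed, $Y_\infty$ is reachable from every state, and some path from $y$ to $y\cdot e$ has probability at least $r(e)>0$. Suppose that
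\[
\sum_e|\pi^0_y(e)-\pi^1_y(e)|/r(e)\leq\theta\quad\text{for all }y.
\]
Then, from each state, the probabilities of reaching $Y_A$ under $\pi^0$ and $\pi^1$ differ by at most $|Y|\theta$.
\end{lemma}
\begin{proof}
We change one state at a time. It suffices to prove the bound $\theta$ for two hybrid chains that differ only at one state $y\notin Y_\infty$, where they use $\pi$ and $\pi'$. Let $V$ and $V'$ be their probabilities of reaching $Y_A$.

Let $g(y')$ and $g_A(y')$ be the probabilities, from $y'$, of reaching $Y_\infty$ and $Y_A$ before $y$, with $g(y)=g_A(y)=0$. They are the same in both chains, and $0\leq g_A\leq g$. The escape probability $E=\sum_e\pi(e)g(y\cdot e)$ is positive, and $V(y)=\sum_e\pi(e)g_A(y\cdot e)/E$. With $E'$ defined likewise,
\[
V'(y)-V(y)=\sum_e\frac{\pi'(e)-\pi(e)}{E'}\,\big(g_A-V(y)g\big)(y\cdot e).
\]
We have $|g_A-V(y)g|\leq g$. Moreover, $E'\geq r(e)g(y\cdot e)$: if $y\cdot e\neq y$, one escapes by following the given path from its last visit to $y$ and then reaching $Y_\infty$ before $y$. Hence $|V'(y)-V(y)|\leq\theta$. Finally, $V(y')=g_A(y')+(1-g(y'))V(y)$ for every $y'$, and similarly for $V'$.
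\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
The skeleton has $O(|S|)$ states, so there are $O(|S|)$ modes. This gives the size.

Adjoin the automaton state and the mode to the process $\xi$ of Appendix~A. Both are functions of the history of $\xi$, so the conditional laws are unchanged. Call a state \emph{realized} if this process takes it with positive probability for some $x$ and $t$. Step~2 deletes no realized state, by the definitions of $K$ and $S_K$. The row of a realized state contains a conditional law supported on realized states, so step~3 deletes none either. Fact~\ref{fact:sound} gives soundness. A surviving row has lower bound zero towards each deleted state. Its sum of lower bounds is thus unchanged, and \eqref{eq:finite} follows as before.

Each $K$ is finite and strongly connected. Hence there are $t_*$ and $\gamma>0$, independent of $\eps$, such that from every pair in $K$ the chain $(B,s)$ visits any given $s'\in S_K$ within $t_*$ steps with probability at least $\gamma$. Consider a surviving state $\langle R,s,K\rangle$ with $R$ a base box, so that $\langle R,s\rangle\in K$. The paths of length $t_*$ from $R$ have total weight at least $1-2\eta t_*$. Both the true law and the law under any adversary dominate these weights. If $4\eta t_*\leq\gamma$, every adversary therefore visits $s'$ within $t_*$ steps with probability at least $\gamma/2$.

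An adversary of $\I^\A_\eps$ is also an adversary of $\I_\eps$, so Lemma~\ref{lem:recur} applies. By the conditional Borel--Cantelli lemma, once the mode is $K$, every state of $S_K$ is almost surely visited infinitely often. Step~2 excludes all other automaton states. The mode thus decides $\Psi$, in the same way for all adversaries.

Let $\tau$ be the time at which the true process leaves mode $\bot$. The finite skeleton reaches a BSCC in a bounded expected number of steps, and each step has conditional expected duration at most $1/(1-\rho)$. Hence $\mathbb{E}\tau$ is bounded uniformly in $x$ and $\eps$. Lemma~\ref{lem:weight} gives width at most $2\eta\,\mathbb{E}\tau$, which is at most $\eps$ for large $m$ by \eqref{eq:m}. \qed

\subsection{Proof of Corollary \ref{cor:effective}}
Refine the level-$0$ grid so that each box lies in one cell of $\I'$. Follow $\I_\eps\otimes\A$ until it reaches a box state $\langle R,s\rangle$ such that the cell of $R$, paired with $s$, lies in a permanent component. Give this state the row of that pair in $\I'\otimes\A$, and continue in $\I'\otimes\A$. The switch occurs at a reset time, where the history does not depend on the future. Afterwards, the conditional law of the next cell is a mixture of one-step distributions from the current cell. The abstraction is therefore sound by Fact~\ref{fact:sound}.

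By Fact~\ref{fact:DC}, the permanent components decide $\Psi$ under all adversaries, and so they cannot be left. The minimal probability of reaching them within $k$ steps tends to one as $k\to\infty$. This is value iteration in the finite decision process whose actions are the vertices of the rows \cite[Section~10.6]{BK}. The expected time to reach them is thus uniformly bounded. A base box then occurs within $1/(1-\rho)$ further steps on average. Lemma~\ref{lem:weight} gives width $O(\eta)$, and Proposition~\ref{prop:comp} gives the cost. \qed

\section{Proof of Theorem \ref{thm:lower}}

For $z\in[0,1]$, let $G_u(z)$ be the probability of $\Psi_u$ when $\F(x[0])=z$. For the empty word, $G_u=1$. Put $\kappa(t)=\gamma_1(2-t^2)$. Conditioning on $x[1]$ gives
\begin{equation}\label{eq:G}
G_{au}(z)=\int_0^z\kappa(1+t-z)\mathbf{1}_{I_a}(t)G_u(Z(t))\,dt+P_{au}(z),
\end{equation}
where $P_{au}$ is a polynomial of degree at most $3$. It collects the contribution of the first term of \eqref{eq:dens} on $[z-1,1]$, where $\F$ and $L$ are constant, and that of the second term, which is affine in $z$.

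Define $I_{au}=I_a\cap Z^{-1}(I_u)$. The sets $I_u$ with $|u|=k$ are the intervals $(jq^{-k},(j+1)q^{-k})$ in $[0,1]$, each occurring once. By induction in \eqref{eq:G}, if $|u|=k$, then $G_u$ is a polynomial of degree at most $3k$ on each of these intervals. Say that $b\in(0,1)$ has \emph{order} $k$ if $b=jq^{-k}$ with $j$ not divisible by $q$.

\emph{Claim.} Let $|u|=k\geq1$ and let $b$ have order $k$. If $b$ is not an endpoint of $I_u$, the polynomials that represent $G_u$ on the two sides of $b$ coincide. Otherwise, their difference is
\[
\pm A_k\frac{(z-b)^k}{k!}+O\big((z-b)^{k+1}\big),\qquad A_k=\gamma_1^kq^{k(k-1)/2}.
\]

To prove the claim, let $W$ be the difference of the two polynomials that represent $\mathbf{1}_{I_a}\cdot(G_u\circ Z)$ at $b$. By \eqref{eq:G}, the corresponding difference for $G_{au}$ is
\[
\int_b^z\kappa(1+t-z)W(t)\,dt.
\]
If $u$ is empty, $W$ is $\pm1$ at an endpoint of $I_a$ and $0$ at the other points of order $1$. Since $\kappa(1)=\gamma_1$, the claim holds for $k=1$. Now let $|u|=k\geq1$ and let $b$ have order $k+1$. Near $b$, the map $Z$ is affine with slope $\pm q$, and $Z(b)$ has order $k$. By induction, $W=0$ unless $b\in I_a$ and $Z(b)$ is an endpoint of $I_u$, that is, unless $b$ is an endpoint of $I_{au}$. In that case, $W$ has leading term $\pm q^kA_k(t-b)^k/k!$. Integration gives $A_{k+1}=\gamma_1q^kA_k$, which proves the claim.

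For $0\leq j<q^{m-1}$, let $b_j=(qj+1)q^{-m}$, and let $u_j\in\Sigma^m$ be the word with $I_{u_j}=(qj\cdot q^{-m},b_j)$. The point $b_j$ is the only endpoint of $I_{u_j}$ that has order $m$. Let $\lambda_i$ denote the jump of the $m$th derivative at $b_i$. By the claim, $|\lambda_i(G_{u_j})|$ equals $A_m$ if $i=j$, and $0$ otherwise.

Markov's inequality states that a polynomial $P$ of degree at most $d$ on an interval of length $l$ satisfies $\|P'\|_\infty\leq2d^2\|P\|_\infty/l$. Applying it $m$ times on each side of $b_i$ gives, for every linear combination $G$ of the $G_{u_j}$,
\begin{equation}\label{eq:markov}
|\lambda_i(G)|\leq2(18m^2q^m)^m\|G\|_\infty.
\end{equation}

Let $\Delta$ be the left side of the first inequality in the theorem. Fix an MC induced by $\I$. For each $z\in[0,1]$, fix a vector $\nu_z$ in the entry row of $x=1+z/q$, for which $\F(x)=z$. The resulting probability $\widetilde G_u(z)$ of $\Psi_u$ lies in the span of the $N$ functions $z\mapsto\nu_z(\xi)$, $\xi\in Q$. By soundness, $|\widetilde G_u-G_u|\leq\Delta$ for $u\in\Sigma^m$.

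Since $N<q^{m-1}$, there is a relation $\sum_jc_j\widetilde G_{u_j}=0$ with $\max_j|c_j|=|c_i|=1$ for some $i$. Then $G=\sum_jc_jG_{u_j}$ satisfies $\|G\|_\infty\leq q^{m-1}\Delta$ and $|\lambda_i(G)|=A_m$. By \eqref{eq:markov},
\[
\Delta\geq\frac{\gamma_1^mq^{m(m-1)/2}}{2(18m^2q^m)^mq^{m-1}}\geq e^{-\frac12m^2\ln q-Cm\ln m}.
\]

Finally, $\Psi_u$ has horizon $m$ and a DRA with $m+2$ states. Either guarantee implies $\Delta\leq(m+2)\eps$, and hence
\[
m\geq\sqrt{2\ln(1/\eps)/\ln q}-O(\ln\ln(1/\eps)).
\]
The bound on the size follows from $N\geq q^{m-2}$. \qed

\section{Proofs of Section VII}

\subsection{Proof of Proposition \ref{prop:rate}}
An adversary may use the true law at the first step and then, in each cell $X$, the one-step distribution of any chosen point $y\in X$. The property $\Psi_i$ then has conditional probability $\Phi(y_i)$, where $\Phi$ is the standard normal distribution function. The density of $x[1]$ in the interior of $D$ and the derivative of $\Phi$ on $[-1,1]$ are bounded below. If $l_i(X)$ is the extent of $X$ in coordinate $i$, it follows that
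\[
\Delta_\I(0,\Psi_i)\geq c'_n\sum_X\vol(X)\,l_i(X)
\]
for some $c'_n>0$. Now $\sum_il_i(X)\geq n\vol(X)^{1/n}$, and convexity gives $\sum_X\vol(X)^{1+1/n}\geq2^{n+1}N^{-1/n}$. Summing over $i$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:fail}}
Let $\sigma(x)=x_1+x_2-2$. Then
\[
\sigma(x[t+1])=2\psi(x[t])+w_1[t]+w_2[t]-2.
\]
The set $\{\sigma\leq0\}$ is invariant and disjoint from $G$. On it, $p^x_\Psi=0$, and the lower bound is $0$ by soundness. If $\sigma>0$, then with positive probability the next value of $\sigma$ exceeds $\frac32\min\{\sigma,2\}$. Thus $\psi=2$ is reached with positive probability, after which the event $w_1,w_2>1/2$ leads to $G$.

Fix a rectangular partition. Choose $a\in(-1/8,1/8)$ such that $y_*=(1+a,1-a)$ is interior to a cell $X_*$. From any point with $\sigma\leq0$, we have $|x_1[1]|\leq2$, so $x_1[2]$ has positive density near $4a$. With $w[2]$ near $(1,1)$, the state $x[3]$ is then near $y_*$. Hence, from every point of $D$, the system reaches $G$ or $X_*$ with positive probability. From the uniform distribution on $X_*$ it reaches $G$ with positive probability, since $X_*\cap\{\sigma>0\}$ has positive area.

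Consider the induced MC that uses, at each cell of positive area, the average of the one-step distributions over that cell. Enter it with the true one-step distribution from $x$. Cells of zero area are never visited. If the system, started from a density, moves from one cell to another with positive probability at some time, then this transition is positive in the MC. A cell of $G$ is therefore reachable from every cell of positive area. Since the MC is finite, it reaches $G$ almost surely, and the upper bound is $1$. \qed

\end{document}
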